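Claude

*Autonomous unpublished manuscript*

Article

# Asymptotically Sharp Convergence Criteria for a Two-Step Steffensen-Type Method in Banach Spaces and the Limits of Affine Invariance

**Abstract:** Argyros, Argyros, Regmi and George state a semi-local convergence theorem for a two-step Steffensen-type method. It uses affine invariant Lipschitz constants $K_0\le K$ and bounds $\eta,\delta$ on the first correction and residual, but no bound on the initial divided difference $A_0$. We show that the theorem is false and determine how much of it can be saved. If the Lipschitz conditions hold on the whole space and $0<K_0\delta<1$, the supremum of the bounds on $\|A_0\|$ that guarantee convergence in every real Banach space is asymptotic to
$$\frac{(1-K_0\delta)^3}{K_0^2\,\delta\,(K+K_0-K_0^2\delta)\,\eta^2}$$
as $\eta\to0$ with the other parameters fixed. Under similar conditions, we find the optimal local radius asymptotically as the scale of the operator grows. Finally, a fully affine invariant criterion does exist if the divided differences are globally Lipschitz and uniformly invertible. It is asymptotically sharp as the bound on the inverses grows.

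## 1. Introduction

Discretized differential and integral equations, like many other models, lead to a nonlinear equation
$$F(x)=0,\tag{1}$$
where $F$ maps an open convex subset $\Omega$ of a real Banach space $X$ into $X$. A solution $x_*$ is usually approximated by iteration. Derivative-free iterations use a divided difference, that is, a map $[\cdot,\cdot;F]:\Omega\times\Omega\to L(X)$ with $[u,v;F](u-v)=F(u)-F(v)$. A standard choice is
$$[u,v;F]=\int_0^1F'((1-s)u+sv)\,ds.\tag{2}$$

Let $x_0\in\Omega$, and write $w_n=x_n+F(x_n)$ and $A_n=[x_n,w_n;F]$. Two methods appear in this article.

**Steffensen method** [2]:
$$x_{n+1}=x_n-A_n^{-1}F(x_n).\tag{3}$$

**Two-step Steffensen-type method** [3,4]:
$$\begin{aligned}y_n&=x_n-A_n^{-1}F(x_n),\\ B_n&=[y_n,w_n;F]+[y_n,x_n;F]-A_n,\\ x_{n+1}&=y_n-B_n^{-1}F(y_n).\end{aligned}\tag{4}$$

For scalar equations, method (4) belongs to the fourth-order family of Ren, Wu and Bi [3]. An operator of the form $B_n$ was used earlier by Potra [5]. Moccari and Lotfi [4] gave a semi-local analysis in terms of $\|A_0^{-1}\|\bar K$, where $\bar K$ is a Lipschitz constant of the divided difference.

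Argyros, Argyros, Regmi and George [1] treat (4), their method (20), as a case of a general three-step scheme. Their Theorem 6 replaces $\|A_0^{-1}\|\bar K$ by a center-Lipschitz constant $K_0$ and a Lipschitz constant $K$ of $A_0^{-1}[\cdot,\cdot;F]$. Its only other data are $\eta\ge\|A_0^{-1}F(x_0)\|$ and $\delta\ge\|F(x_0)\|$.

Such affine invariant constants are natural for Newton's method, whose iterates do not change when $F$ is multiplied by an invertible operator [6]. Steffensen-type methods, however, are sensitive to scaling [7]. The next example shows that a small first residual does not remove this difficulty.

**Example 1.** Let $X=\Omega=\mathbb R^2$ with the Euclidean norm. Let $x_0=0$, $\eta,\delta>0$ and $c=\eta(\eta+\delta)<1$. Define
$$G(u)=\big(u_1-\eta,\ u_2-u_2^2-u_1(u_1+\delta)\big),\qquad F=\operatorname{diag}\Big(\frac\delta\eta,\ -\frac{1-c}{c^2}\Big)G.$$
Formula (2) gives
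$$[u,v;G]=\begin{pmatrix}1&0\\-(u_1+v_1+\delta)&1-u_2-v_2\end{pmatrix}.$$
Since $w_0=(-\delta,0)$, we have $[x_0,w_0;G]=I$. Hence $A_0^{-1}F=G$, we may take $K_0=K=1$, and the bounds $\eta,\delta$ are attained. As $F$ is quadratic, $B_n=F'(y_n)$. We obtain in turn
$$y_0=(\eta,0),\quad x_1=(\eta,c),\quad w_1=(\eta,1),\quad y_1=y_0,\quad x_2=x_1.$$
Thus $x_n=x_1$ for all $n\ge1$, although $F(x_1)=(0,1-c)\neq0$.

Now take $\eta=\delta=1/20$. By induction, each increment of the majorizing sequence (95) of [1] is at most $3\eta/(1-6\eta)<1/2$ times the preceding one, its terms are at most $2\eta$, and its numbers $\gamma_n$ are at most $\eta$. The conditions of [1, Lemma 5], and hence all hypotheses of [1, Theorem 6], are satisfied. The conclusion fails.

The reason is that $\gamma_n$ in [1] estimates $\|A_0^{-1}F(x_{n+1})\|$ but is also used for $\|w_{n+1}-x_{n+1}\|=\|F(x_{n+1})\|$. This objection does not apply to the non-invariant analysis in [4].

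We therefore ask how large $\|A_0\|$ may be, and what can replace a bound on it. The results are as follows.

- Under Lipschitz conditions on the whole space, the critical value of $\|A_0\|$ is determined asymptotically as $\eta\to0$, including its constant (Theorem 3).
- Under Lipschitz conditions and the bound $\|F(x)\|\le\alpha\|x-x_*\|$ on a ball of radius $1/K_0$, the optimal local radius is asymptotic to $1/(K_0\alpha)$ as $\alpha\to\infty$ (Theorem 1).
- Suppose that, after normalization by $F'(x_0)$, the divided differences are $K$-Lipschitz on the whole space and have inverses of norm at most $\beta$. Then $K(\beta+6)^2\eta\le1$ guarantees convergence, whereas $K(\beta-4)^2\eta\le1$ does not for $\beta\ge12$. Method (3) has no such criterion for $\beta>2$ (Theorems 4 and 5).

Section 2 contains the common estimates. Sections 3 and 4 treat local and semi-local convergence. Optimality is proved in Section 5, and the affine invariant criterion in Section 6.

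## 2. Convergence Analysis of Method

The closed ball with center $x$ and radius $r$ is denoted by $U[x,r]$. Fix an invertible $P\in L(X)$ and write
$$G=P^{-1}F,\qquad [u,v]=P^{-1}[u,v;F].$$
Throughout this section, suppose that $K>0$ and that on a set $D\subset\Omega$
$$\|[u,v]-[u',v']\|\le K(\|u-u'\|+\|v-v'\|).\tag{5}$$
For method (4), set $g_n=\|G(x_n)\|$, $a_n=\|y_n-x_n\|$ and $d_n=\|x_{n+1}-x_n\|$. The analysis rests on two estimates that do not involve $\|w_n-x_n\|$.

**Lemma 1.** *Suppose that $x_{n+1}$ exists and $x_n,w_n,y_n\in D$. Then*
$$d_n\le\|B_n^{-1}P\|\,(g_n+Ka_n^2).$$
*If also $x_{n+1}\in D$, then $g_{n+1}\le K(a_n+d_n)^2$.*

**Proof.** Write $P^{-1}B_n=[y_n,x_n]+E$, where $E=[y_n,w_n]-[x_n,w_n]$. By (5), $\|E\|\le Ka_n$. The last substep of (4) gives
$$P^{-1}B_n(x_{n+1}-x_n)=P^{-1}B_n(y_n-x_n)-G(y_n)=E(y_n-x_n)-G(x_n),$$
which proves the first estimate. The same identity yields
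$$G(x_{n+1})=E(y_n-x_n)+\big([x_n,x_{n+1}]-[y_n,x_n]-E\big)(x_{n+1}-x_n).$$
Hence $g_{n+1}\le Ka_n^2+K(2a_n+d_n)d_n$. □

**Lemma 2.** *Let $\beta,\nu,\gamma>0$ satisfy $q=K(\beta+2\nu)^2\gamma<1$, and set $r=2\nu\gamma/(1-q)$. Suppose:*

*(i) $g_0\le\gamma$ and $U[x_0,r+\beta\gamma]\subset D$.*

*(ii) Whenever $x\in U[x_0,r]$, $\|G(x)\|\le\gamma$ and $y\in U[x,\beta\gamma]$, the point $w=x+F(x)$ lies in $D$, and the following inverses exist and satisfy*
$$\|[x,w]^{-1}\|\le\beta,\qquad\|([y,w]+[y,x]-[x,w])^{-1}\|\le\nu.$$

*Then method (4) is well defined, $\{x_n\}$ stays in $U[x_0,r]$ and converges to a solution $x_*$, and $\|x_n-x_*\|\le rq^{2^n-1}$.*

**Proof.** We show by induction that
$$g_n\le\gamma q^{2^n-1},\qquad\|x_n-x_0\|\le2\nu\gamma\sum_{i<n}q^{2^i-1}\le r.$$
Both statements hold for $n=0$. If they hold for $n$, then (ii) shows that $y_n,x_{n+1}$ exist and $a_n\le\beta g_n$. Thus $Ka_n^2\le g_n$, and Lemma 1 gives $d_n\le2\nu g_n$. This proves the second statement for $n+1$. Lemma 1 then gives
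$$g_{n+1}\le K(\beta+2\nu)^2g_n^2=qg_n^2/\gamma,$$
which proves the first.

Summing the bounds on $d_n$ gives convergence and the error estimate. By (5), $G$ is continuous on $D$, so $G(x_*)=0$. □

**Lemma 3.** *Let $0<K_0\le K$, $\gamma>0$, $\delta,t\ge0$ and $z\in\Omega$. Suppose that $\|P\|\le M$, $\|x_0-z\|\le t$, $g_0\le\gamma$, and*
$$\|[u,v]-I\|\le K_0(\|u-z\|+\|v-z\|+\delta)\qquad\forall u,v\in D.$$
*Suppose also that*
$$K_0(\delta+2t+M\gamma)+7\sqrt{K\gamma}\le1\tag{6}$$
*and $U[z,R]\subset D$, where*
$$R=t+M\gamma+2\sqrt{\gamma/K}.\tag{7}$$
*Then the conclusions of Lemma 2 hold with $q=9/16$ and $r=\frac87\sqrt{\gamma/K}$.*

**Proof.** Put $\varepsilon=\sqrt{K\gamma}$ and $\beta=\nu=1/(4\varepsilon)$. Then $q=9/16$, $Kr=8\varepsilon/7$ and $K\beta\gamma=\varepsilon/4$, so (i) holds.

For $x,y,w$ as in (ii), we have $\|w-x\|=\|PG(x)\|\le M\gamma$, so $w\in U[z,R]$. By (5) and (6),
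$$\|[x,w]-I\|\le K_0(2t+2r+M\gamma+\delta)\le1-7\varepsilon+\tfrac{16}7\varepsilon,$$
$$\|[y,w]+[y,x]-[x,w]-I\|\le K_0(2t+2r+\beta\gamma+\delta)+K\beta\gamma\le1-7\varepsilon+\tfrac{16}7\varepsilon+\tfrac12\varepsilon.$$
Both bounds are at most $1-4\varepsilon$. The Banach lemma on invertible operators gives (ii). □

## 3. Local Convergence of Method

Let $0<K_0\le K$ and $\alpha>0$. We use these conditions:

(H1) $F(x_*)=0$, the operator $P=[x_*,x_*;F]$ is invertible, and $U[x_*,1/K_0]\subset\Omega$.

(H2) For all $u,v\in\Omega$, $\ \|[u,v]-I\|\le K_0(\|u-x_*\|+\|v-x_*\|)$ and $\|F(u)\|\le\alpha\|u-x_*\|$.

(H3) Estimate (5) holds on $\Omega$.

Let $\rho_*$ be the supremum of the radii $\rho$ such that, for every problem satisfying (H1)–(H3), method (4) is well defined and converges to $x_*$ from every point of $U[x_*,\rho]$.

**Theorem 1.** *Suppose that (H1)–(H3) hold. Let $\rho>0$ and $\gamma=\rho(1+K_0\rho)$. If*
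$$K_0(2\rho+\alpha\gamma)+7\sqrt{K\gamma}\le1,\tag{8}$$
*then method (4) converges to $x_*$ from every $x_0\in U[x_*,\rho]$. Moreover, $\rho_*<1/(K_0\alpha)$ for $\alpha>1$, and for fixed $K_0,K$,*
$$\lim_{\alpha\to\infty}\alpha\rho_*=\frac1{K_0}.$$

**Proof.** By (H2), $F(x_*+sh)/s\to Ph$ as $s\to0$, so $\|P\|\le\alpha$. Also $g_0=\|[x_0,x_*](x_0-x_*)\|\le\gamma$. Apply Lemma 3 with $z=x_*$, $\delta=0$, $t=\rho$ and $M=\alpha$, noting that (8) implies $K_0R<1$. The iterates converge to a solution $\bar x\in U[x_*,R]$. Since $\|[\bar x,x_*]-I\|<1$, we have $\bar x=x_*$.

For each $\theta\in(0,1)$, the radius $\rho=\theta/(K_0\alpha)$ satisfies (8) when $\alpha$ is large. This gives the lower bound in the limit.

For the upper bound, take $F(u)=\alpha(u-K_0u|u|)$ on $\Omega=(-2/K_0,2/K_0)$ with (2). Conditions (H1)–(H3) hold at $x_*=0$. For $\alpha>1$ and $0\le x_0\le1/(K_0\alpha)$, we have $w_0\in[0,2/K_0)$ and $[x_0,w_0]=1-K_0(x_0+w_0)$. This equals $1$ at $x_0=0$ and $-1/\alpha$ at $x_0=1/(K_0\alpha)$. Hence $A_0=0$ at an intermediate point. □

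**Remark 1.** Substitute $s/\alpha$ for the radius in the equation defining it in [1, Section 7], and let $\alpha\to\infty$. The result is $2K^2s^2=(1-K_0s)(1-(K_0+K)s)$, with positive solution $s=1/(K_0+2K)$. Thus that radius can be enlarged asymptotically by the factor $1+2K/K_0\ge3$, and by no more. In [1], the Lipschitz condition is stated on a smaller ball, but it is applied at the points $w_n$, which need not lie in that ball.

## 4. Semi-Local Convergence of Method

Let $\eta,\delta>0$ and $0<K_0\le K$ satisfy $K_0(2\eta+\delta)<1$. Define
$$\sigma=1-K_0\delta,\qquad b=\frac{K_0\eta(\eta+\delta)}{\sigma-2K_0\eta},\qquad t=\eta+b,\qquad\gamma=(K_0\eta+Kt)\,b.\tag{9}$$
The conditions are:

(C1) $x_0,w_0\in\Omega$, the operator $P=A_0$ is invertible, $\|G(x_0)\|\le\eta$ and $\|F(x_0)\|\le\delta$.

(C2) $\|[u,v]-I\|\le K_0(\|u-x_0\|+\|v-w_0\|)$ for all $u,v\in\Omega$.

(C3) Estimate (5) holds on a set $D\subset\Omega$.

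(C4) $\|A_0\|\le M$.

The first three are those of [1, Section 9], apart from the choice of $D$.

**Theorem 2.** *Suppose that (C1)–(C4) hold, that the parameters (9) satisfy (6), and that $U[x_0,R]\subset D$ with $R$ given by (7). Then method (4) is well defined and converges to a solution $x_*\in U[x_0,R]$. For $n\ge1$,*
$$\|x_n-x_*\|\le\tfrac87\sqrt{\gamma/K}\,\left(\tfrac9{16}\right)^{2^{n-1}-1}.$$

**Proof.** We estimate the first iteration along the lines of [1,4], using (C2) wherever possible. We have $\|y_0-x_0\|\le\eta$ and
$$G(y_0)=([x_0,y_0]-I)(y_0-x_0),\qquad P^{-1}B_0-I=([y_0,w_0]-I)+([y_0,x_0]-I).$$
Thus $\|G(y_0)\|\le K_0(\eta+\delta)\eta$ and $\|P^{-1}B_0-I\|\le K_0(2\eta+\delta)<1$. It follows that $x_1$ exists, $\|x_1-y_0\|\le b$ and $\|x_1-x_0\|\le t$. Moreover,
$$G(x_1)=\big([y_0,x_1]-[y_0,x_0]-([y_0,w_0]-I)\big)(x_1-y_0),$$
so $g_1\le(Kt+K_0\eta)b=\gamma$. Now apply Lemma 3 with center $z=x_0$ to the iteration started at $x_1$. □

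**Example 2.** Take $G$ from Example 1 with $\delta=\eta$, and let $F=\operatorname{diag}(1,M)\,G$ with $M\ge1$. Then $\|A_0^{-1}\|\bar K=M$. The majorizing sequence of [4], as recorded in [1, Remark 5], requires $M<1/(3\eta)$. Criterion (6) admits $M$ up to $(1+O(\eta))/(4\eta^3)$.

## 5. Optimality of the Semi-Local Criterion

Let $M_*=M_*(K_0,K,\eta,\delta)$ be the supremum of the numbers $M\ge0$ with the following property: for every real Banach space and every problem satisfying (C1)–(C4) with $D=\Omega=X$, method (4) is well defined and converges to a solution.

Scalar quadratics are the classical extremal examples for Kantorovich-type theorems [8]. Here, a suitably scaled quadratic supplies a false fixed point.

**Lemma 4.** *Let $f(s)=c_0+c_1s-\kappa s^2$ with $\kappa>0$. Suppose that $f(\xi)=-g<0$ and $f'(\xi)>0$, and set*
$$m=\frac{f'(\xi)+\sqrt{\kappa g}}{\kappa g}.$$
*Then method (4) for $-mf$, with (2) and starting point $\xi$, is well defined and $x_n=\xi$ for all $n$.*

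**Proof.** We have $w=\xi+mg$ and $[\xi,w;f]=f'(\xi)-\kappa mg=-\sqrt{\kappa g}$. Hence $y=\xi-\sqrt{g/\kappa}$. The last substep is a Newton step from $y$, and $f'(y)>0$. It returns to $\xi$, because
$$f(y)+f'(y)(\xi-y)=f(\xi)+\kappa(\xi-y)^2=0.\qquad\square$$

The next proof uses two further coordinates to carry the first iteration to this false fixed point with the largest possible residual.

**Theorem 3.** *(a) Fix $0<K_0\le K$ and $0<\delta<1/K_0$. Then*
$$\lim_{\eta\to0}\eta^2M_*=\frac{\sigma^3}{K_0^2\,\delta\,(K+K_0\sigma)}.\tag{10}$$
*The limit is the same if only the divided difference (2) is admitted.*

*(b) If $K_0=K$ and $K(2\eta+\delta)<1$, then*
$$\frac{\sigma-2Kt-7\sqrt{K\gamma}}{K\gamma}\le M_*\le\max\Big\{\frac\delta\eta,\ \frac{\sigma+2Kb+\sqrt{K\gamma}}{K\gamma}\Big\}.\tag{11}$$
*Consequently, for each $\theta<1$, uniformly in $0<K\delta\le\theta$ as $K\eta\to0$,*
$$M_*=\big(1+O(K\eta)\big)\,\frac{(1-K\delta)^3}{(2-K\delta)\,K^3\eta^2(\eta+\delta)}.\tag{12}$$

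*In both parts, the upper bound comes from operators on $\mathbb R^3$ for which all iterates exist, $x_n=x_1$ for $n\ge1$, and $F(x_1)\ne0$.*

**Proof.** *Lower bounds.* Theorem 2 gives
$$M_*\ge\frac{\sigma-2K_0t-7\sqrt{K\gamma}}{K_0\gamma}.$$
In case (a), $t\sim\eta/\sigma$ and $\gamma\sim K_0\delta(K+K_0\sigma)\eta^2/\sigma^2$. This proves the lower bounds in (10) and (11).

*Common setting for the upper bounds.* Let $X=\mathbb R^3$ with the norm $|u_1|+|u_2|+|u_3|$, and let $x_0=0$. We shall construct $G$ and its divided difference so that
$$G(0)=-\eta e_1,\qquad[0,\delta e_2]=I.\tag{13}$$
For $m>0$, set $F=PG$, where
$$Pe_1=-\frac\delta\eta e_2,\qquad Pe_2=me_1,\qquad Pe_3=-me_3.$$
Then $w_0=\delta e_2$, $A_0=P$ and $\|A_0\|=\max\{\delta/\eta,m\}$. Condition (C1) holds, $y_0=\eta e_1$, and $x_1$ does not depend on $m$. We may therefore choose $m$ after computing $x_1$.

*Upper bound in (a).* Fix $\lambda\in(0,1)$ and put $k_0=\lambda K_0$, $k=\lambda K$, $\tau=1-k_0\delta$ and $l=\eta/\tau$. The $O$-constants in this part do not depend on $\eta$. Define the $C^1$ function
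$$\varphi(s)=\begin{cases}s^2,&0\le s\le l,\\2l^2-(s-2l)^2,&l\le s\le3l,\\(4l-s)^2,&3l\le s\le4l,\\0,&\text{otherwise.}\end{cases}$$
Fix a smooth function $\Psi:\mathbb R\to[-k_0,k]$ with $\Psi(0)=k$ and $\Psi(s)=-k_0$ for $|s|\ge1$. Set $\psi(s)=\Psi(s/\sqrt\eta)$ and
$$G(u)=\Big((\tau+2k_0u_2)u_1-\eta,\ \ u_2,\ \ (\tau+2k_0u_2)u_3-k_0u_3^2-\varphi(u_1)\psi(u_2)\Big).$$
Use the divided difference (2). Since $G'(se_2)=\operatorname{diag}(\tau+2k_0s,\,1,\,\tau+2k_0s)$, relations (13) hold.

We verify (C3). We have $\varphi=O(\eta^2)$, $\varphi'=O(\eta)$, and $|\varphi''|\le2$ away from the breakpoints. Therefore
$$\|\partial_1^2G(u)\|\le2|\psi(u_2)|\le2k,\qquad\|\partial_i\partial_jG(u)\|\le2k_0+O(\sqrt\eta)\quad\text{for }(i,j)\ne(1,1).$$
The operator norm is the largest norm of a column. Changing one coordinate at a time shows that $G'$ is $2K$-Lipschitz for small $\eta$. This gives (C3) on $X$.

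To verify (C2), put $p_s=(1-s)u+sv$, so that
$$\|p_s-sw_0\|\le(1-s)\|u\|+s\|v-w_0\|.$$
Pass from $sw_0$ to $p_s$ by changing the first coordinate before the others. The derivative $\partial_1^2G$ then occurs only at points with second coordinate $s\delta$, and $|\psi(s\delta)|=k_0$ for $s\ge\sqrt\eta/\delta$. For these $s$,
$$\|G'(p_s)-G'(sw_0)\|\le\big(2k_0+O(\sqrt\eta)\big)\|p_s-sw_0\|.$$
For the remaining $s$, use the constant $2K$. Integration gives
$$\|[u,v]-I\|\le\big(k_0+O(\sqrt\eta)\big)(\|u\|+\|v-w_0\|),$$
which implies (C2) for small $\eta$.

Next, we compute $x_1$. All divided differences are lower triangular when the coordinates are ordered $2,1,3$. The diagonal entries of $P^{-1}B_0$, in the original order, are $\tau,1,\tau$. Its $(3,1)$ entry is
$$-2\eta\int_0^1(1-s)\psi(s\delta)\,ds-k\eta=\big(k_0-k+O(\sqrt\eta)\big)\eta.$$
Since $G(y_0)=((\tau-1)\eta,\,0,\,-k\eta^2)$, we obtain $x_1=(l,0,\xi)$ with
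$$\tau\xi=k\eta^2+\big(k-k_0+O(\sqrt\eta)\big)\eta(l-\eta).$$
On the line $\{(l,0,s):s\in\mathbb R\}$ we have $G=f(s)e_3$, where $f(s)=\tau s-k_0s^2-kl^2$. Since $\xi=O(\eta^2)$, we get $f'(\xi)\to\tau$ and
$$-f(\xi)=(kl+k_0\eta)(l-\eta)+O(\eta^{5/2})\sim\frac{k_0\delta(k+k_0\tau)}{\tau^2}\,\eta^2.$$

Choose $m$ by Lemma 4, with $\kappa=k_0$. A divided difference between two points of the line has diagonal entries $\tau$, $1$ and the scalar divided difference of $f$, and it maps $e_3$ to a multiple of $e_3$. Hence, from $x_1$ on, method (4) reduces to the scalar method for $-mf$. All iterates exist and equal $x_1$, which is not a solution.

For small $\eta$ we have $m>\delta/\eta$. Therefore
$$\limsup_{\eta\to0}\eta^2M_*\le\lim_{\eta\to0}\eta^2m=\frac{\tau^3}{k_0^2\,\delta\,(k+k_0\tau)}.$$
Letting $\lambda\to1$ proves (a).

*Upper bound in (b).* The substitution $F\mapsto F(K\,\cdot)/K$ rescales the iterates and leaves $A_0$ unchanged, so we may assume $K=1$. The bilinear form
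$$C(u,v)=u_1(v_1-v_2-v_3)+u_3(v_1+v_2-v_3)$$
satisfies $|C(u,v)|\le\|u\|\,\|v\|$. Define
$$G(u)=u-\eta e_1+C(u,u-\delta e_2)\,e_3,\qquad[u,v]h=h+\big(C(u,h)+C(h,v-\delta e_2)\big)e_3.$$
Bilinearity gives $[u,v](u-v)=G(u)-G(v)$. Relations (13) hold, and so do (C2) and (C3) with constant $1$.

We have $G(y_0)=\eta(\eta+\delta)e_3$ and $P^{-1}B_0e_3=(1-2\eta-\delta)e_3$. The first two rows of $P^{-1}B_0$, and of every $[u,v]$, are those of $I$. Hence $x_1=(\eta,0,-b)$. On the line $\{(\eta,0,s):s\in\mathbb R\}$ we have $G=f(s)e_3$, where
$$f(s)=\eta(\eta+\delta)+\sigma s-s^2,\qquad f(-b)=-(2\eta+b)b=-\gamma,\qquad f'(-b)=\sigma+2b.$$
The iteration again reduces to the scalar one. Lemma 4, with $m=(\sigma+2b+\sqrt\gamma)/\gamma$, proves the upper bound in (11).

Finally, for $K_0=K$,
$$K\gamma=\frac{K^3\eta^2(\eta+\delta)(2-K\delta-3K\eta)}{(\sigma-2K\eta)^2}.$$
For $K\delta\le\theta$, the numbers $Kt$, $Kb$ and $\sqrt{K\gamma}$ are $O(K\eta)$, and $\delta/\eta\le1/(K\eta)$. Thus (11) implies (12). □

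**Remark 2.** In [1], the set $D$ is the part of $\Omega$ in the open ball of radius $\sigma/(2K_0)$ about $x_0$. Our upper bounds apply to this weaker hypothesis as well. Theorem 2 then also requires $R<\sigma/(2K_0)$, which asymptotically admits half of the value in (10).

## 6. Affine Invariant Convergence of Method

Lemma 1 shows that a distant point $w_n$ is harmless if (5) holds there and $A_n$ is safely invertible. This suggests a hypothesis of Mysovskikh type (see [2]). Suppose:

(A1) $\Omega=X$, the operator $P=[x_0,x_0;F]$ is invertible, and $\|G(x_0)\|\le\eta$ for some $\eta>0$.

(A2) Estimate (5) holds on $X$.

(A3) For all $u,v\in X$, the operator $[u,v]$ is invertible and $\|[u,v]^{-1}\|\le\beta$.

Here $P=F'(x_0)$ and $\beta\ge1$. These conditions do not change when $F$ is multiplied on the left by an invertible operator. They bound neither $\|F(x_0)\|$ nor $\|A_0\|$.

**Theorem 4.** *Suppose that (A1)–(A3) hold and*
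$$K(\beta+6)^2\eta\le1.\tag{14}$$
*Then method (4) is well defined and converges to a solution $x_*$. With $q=K(\beta+4)^2\eta$,*
$$\|x_n-x_*\|\le\frac{4\eta}{1-q}\,q^{2^n-1}.$$

**Proof.** Apply Lemma 2 with $\gamma=\eta$ and $\nu=2$. By (14),
$$Kr\le\frac4{(\beta+6)^2-(\beta+4)^2}\le\frac16,\qquad K\beta\eta\le\frac\beta{(\beta+6)^2}\le\frac1{24}.$$
For $x,y,w$ as in that lemma,
$$\|[y,w]+[y,x]-[x,w]-I\|\le2K(r+\beta\eta)\le\tfrac5{12}.$$
The Banach lemma and (A3) give its condition (ii). □

**Theorem 5.** *There are problems on $\mathbb R^2$, with the divided difference (2), that satisfy (A1)–(A3) with $K=1$ and on which the iteration has a cycle of length two, in each of these cases:*

*(a) method (4), for any $\beta\ge12$ and $\eta=(\beta-4)^{-2}$;*

*(b) method (3), for any $\beta>2$ and any $0<\eta<\frac12-\frac1\beta$.*

**Proof.** Use the norm $|u_1|+|u_2|$. Let $\chi(s)=s^2/(1+s^2)$, and let $\omega$ be the odd function with
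$$\omega'(s)=-\max\{1-1/\beta-2|s|,\ 0\}.$$
For $T\ge0$, define
$$G(u)=\big(u_1+\chi(u_2)\omega(u_1),\ u_2\big),\qquad P=\begin{pmatrix}-1&0\\T&1\end{pmatrix},\qquad F=PG,\qquad x_0=(\eta,0).$$
On the axis $u_2=0$ we have $G(u)=u$ and $G'(u)=I$, so (A1) holds.

We have $|\omega|\le1/4$, $|\omega'|\le1$, $|\chi'|\le1$ and $|\chi''|\le2$, and $\omega'$ is $2$-Lipschitz. Hence $G'$ is $2$-Lipschitz, which gives (A2).

Every $[u,v]$ has rows $(p,c)$ and $(0,1)$ with $1/\beta\le p\le1$ and $|c|\le1/4$. Its inverse has norm at most $\max\{\beta,1+\beta/4\}=\beta$, which gives (A3).

Now $w_0=(0,T\eta)$. The $(1,1)$ entry of $[(s,0),w_0]$ is
$$p_T(s)=1+\int_0^1\chi(\theta T\eta)\,\omega'((1-\theta)s)\,d\theta.$$
It is continuous in $(T,s)$, and $p_0\equiv1$. As $T\to\infty$, it tends to $1/\beta+|s|$ uniformly for $|s|\le(1-1/\beta)/2$. The first substep gives
$$y_0=(-v,0),\qquad v=\eta\Big(\frac1{p_T(\eta)}-1\Big)\in[0,\beta\eta].$$
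Since $F$ is odd, it suffices in each case to find $T$ such that $x_1=-x_0$.

In case (b), choose $T$ with $p_T(\eta)=1/2$. The Steffensen iterate is then $-x_0$.

In case (a), put $E=p_T(-v)-p_T(\eta)>-1$. Then
$$x_1=\Big(-\frac{vE}{1+E},\ 0\Big).$$
For $T=0$, this point is $0$. Since $\beta\eta\le3/16$, the limit formula applies at both $\eta$ and $-v$. The limits of $v$ and $E$ as $T\to\infty$ therefore satisfy
$$E_\infty=v_\infty-\eta=\eta\Big(\frac1{1/\beta+\eta}-2\Big)>\sqrt\eta.$$
The last inequality is equivalent to $\beta(\beta-2)<2(\beta-4)^2$, which holds for $\beta\ge12$. Consequently,
$$v_\infty E_\infty-\eta(1+E_\infty)=E_\infty^2-\eta>0.$$
By continuity, some $T$ gives $vE/(1+E)=\eta$. □

**Example 3.** Let $X=\mathbb R^N$ with the max-norm and $\Lambda=(N+1)^2\operatorname{tridiag}(-1,2,-1)$. Consider the discretized boundary value problem
$$F(u)=\Lambda u+\arctan u-c=0,\qquad\|c\|\le2,$$
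where $\arctan$ acts componentwise. Each divided difference (2) equals $\Lambda+S$ with $S$ diagonal and $0\le S\le I$. The discrete maximum principle gives $\|(\Lambda+S)^{-1}\|\le1/8$.

Hence (A1)–(A3) hold at $x_0=0$ with $\eta=1/4$, $K=1/16$ and $\beta=9/8$. Criterion (14) is satisfied and $q<1/2$. Thus $\|x_n-x_*\|\le2^{2-2^n}$ for every $N$, although $\|A_0\|$ grows like $4N^2$.

## 7. Conclusions

The data $K_0,K,\eta,\delta$ alone cannot guarantee the convergence of method (4). Under global Lipschitz conditions and for small $\eta$, the norm of $A_0$ may grow up to the value given by (10) or (12), and asymptotically no further. If the divided differences are also uniformly invertible, that norm drops out, and the critical value of $K\eta$ is asymptotic to $\beta^{-2}$.

These results are sharp in the stated limits. We have not determined the exact thresholds for fixed parameters, nor closed the factor two in Remark 2. The example behind (12) uses a non-symmetric divided difference, so the threshold for (2) may be larger when $\delta$ tends to zero together with $\eta$.
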